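\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\bo}{{\boldsymbol\omega}}
\newcommand{\bi}{{\mathbf i}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title{Compatibility of random POVMs with exponentially many outcomes}
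\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a fixed number $g$ of independent, identically distributed Haar-random POVMs on $\C^d$, with ancilla dimension $n\sim cd$ and $k=e^{(R+o(1))d}$ outcomes, where $0<R<\infty$. We compute the critical rate for their compatibility. With high probability they are incompatible below this rate and, if $c>1-1/g$, exactly compatible above it. The result extends to a class of unitarily invariant ensembles and to noisy POVMs. For the Lebesgue measure, the critical rate vanishes for $g\le3$, has a closed form $0.0281\ldots$ for $g=4$, and increases to $1$ as $g\to\infty$. If $c>1$, or if a fixed amount of white noise is added, the limit of the critical rates is the threshold at which a single parent measurement simulates almost the whole ensemble.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Random matrix models are a standard way of finding out how a typical quantum object behaves. For positive operator valued measures (POVMs), such a model was introduced by Heinosaari, Jivulescu and Nechita \cite{HJN}, who asked how likely independent random POVMs are to be compatible. They built their ensemble from random isometries and proved that it has the following equivalent description.

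\begin{definition}\label{def:haar}
Let $d\le kn$, and let $\Gamma_1,\dots,\Gamma_k$ be independent $n\times d$ standard complex Gaussian matrices. Put $W_i=\Gamma_i^*\Gamma_i/n$. The \emph{Haar-random POVM} of parameters $(d,k;n)$ has effects
\begin{equation}\label{eq:model}
M_i=\frac1k\,S^{-1/2}W_iS^{-1/2},\qquad S=\frac1k\sum_{i=1}^kW_i .
\end{equation}
\end{definition}

For $n=d$ this is the normalized Lebesgue measure on the set of POVMs \cite{HJN}. Sufficient conditions for compatibility were obtained in \cite{HJN} for fixed $k$ and large $d$. Bluhm, Lancien and Nechita \cite{BLN} used witnesses to prove incompatibility in a range of parameters, and also treated random projective measurements. Probabilities of incompatibility for qubits were computed in \cite{ZXLF}. Random POVMs with many outcomes appear in \cite{AL}, where they are compared with the uniform POVM through distinguishability norms. As far as we know, no threshold for compatibility in the number of outcomes has been identified.

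In this paper we show that there is such a threshold at exponential scale, and we compute it. Let $n\sim cd$ and $\log k\sim Rd$, with $0<R<\infty$. Let $\mu$ be the limiting eigenvalue distribution of $W_i$, and set
\begin{equation}\label{eq:rate}
R_g(\mu)=4\int_0^\infty\Big(\sqrt{1+s^2}-\int\sqrt{\tfrac{g}{g-1}\,x+s^2x^2}\dd\mu(x)\Big)_{\!+}\dd s .
\end{equation}
By Theorem \ref{thm:main}, $g$ independent Haar-random POVMs with these parameters are typically incompatible if $R<R_g(\mu)$. They are typically compatible if $R>R_g(\mu)$ and $c>1-1/g$. The restriction on $c$ leaves out only one value, since $R_g(\mu)=\infty$ for $c<1-1/g$. Thus incompatibility can disappear when the number of outcomes grows, although the rescaled spectrum of each effect stays the same. The compatibility is exact, even when the effects are singular.

As $g\to\infty$, the rates increase to $R_\infty(\mu)=-\int\log x\dd\mu(x)$. Theorem \ref{thm:parent} explains this limit. Below it, the post-processings of any one POVM form a set of vanishing probability. Above it, the uniform POVM simulates almost the whole ensemble, provided that the matrices $W_i$ are uniformly invertible. This proviso holds for $c>1$, and also after adding any fixed amount of white noise. For the Lebesgue measure we find
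$$R_2=R_3=0,\qquad R_4=\log3+\frac43-\frac{8(1+2\mathsf G)}{3\pi}=0.0281\ldots,\qquad R_\infty=1,$$
where $\mathsf G$ is Catalan's constant.

The reason for the transition is the following. A given effect can be combined with $k^{g-1}$ tuples of effects of the other POVMs. Some of these tuples are in a relative position of exponentially small probability, and a joint measurement can concentrate on them. We measure the cost of such positions by tilting with spherical integrals. This method is due to Guionnet and Husson \cite{GH}, and was applied to sums of two invariant matrices by Guionnet and Ma\"ida \cite{GM20}. We optimize the cost over witnesses, which gives \eqref{eq:rate}. We then sample a joint measurement from the tilted laws, by a multi-index version of the soft covering argument of information theory \cite{Wyner,Cuff}; see \cite{Winter} for the use of covering in measurement compression. Finally, a spectral gap for quadratic forms on random subspaces allows us to remove the sampling errors without leaving the supports of the effects.

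The paper is organized as follows. Section \ref{sec:model} contains the model, the properties of the critical rate and the main statements. Section \ref{sec:interlude} develops the random matrix estimates. Incompatibility is proved in Section \ref{sec:below}, compatibility in Section \ref{sec:above}, and the result on common parents in Section \ref{sec:parent}. In Section \ref{sec:examples} we evaluate and compare the thresholds. The correction lemma is proved in the Appendix.

We write $[k]=\{1,\dots,k\}$ and $\tr=d^{-1}\Tr$. The operator norm is $\|\cdot\|$, the eigenvalue distribution of a Hermitian matrix $H$ is $\mu_H$, and $\dist$ is the bounded Lipschitz distance between measures. The uniform probability measure on a unit sphere is $\mathrm d\psi$. An event holds \emph{with high probability} if its probability tends to $1$ as $d\to\infty$. A quantity is \emph{exponentially small} if it is $O(e^{-\gamma d})$ for some $\gamma>0$, uniformly in all indices. Throughout, $g\ge2$ is fixed and
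$$\kappa=1-1/g .$$

\section{Random POVMs and the critical rate}\label{sec:model}

\subsection{Compatibility}

A POVM with $k$ outcomes is a tuple of positive semidefinite matrices summing to $I$. The POVMs $M^1,\dots,M^g$ are \emph{compatible} if there are matrices $N_\bi\ge0$, $\bi\in[k]^g$, such that
$$\sum_{\bi\,:\,i_x=i}N_\bi=M^x_i\qquad\text{for all }x\in[g],\ i\in[k].$$
A POVM $M$ is a \emph{post-processing} of a POVM $E$ with an arbitrary outcome space if $M_i=\int p(i|z)E(\mathrm dz)$ for a Markov kernel $p$. Post-processings of the same POVM are compatible. The \emph{uniform POVM} is $d\,\psi\psi^*\dd\psi$.

For $t\in[0,1]$, the noisy version of $M$ is $M_i(t)=tM_i+(1-t)I/k$. Compatibility is preserved when $t$ decreases. We denote by $\mu_t$ the image of a measure $\mu$ under $x\mapsto tx+1-t$.

\subsection{Invariant ensembles}

Our proofs use only the following properties of Wishart matrices.

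\begin{definition}\label{def:adm}
Let $\mu$ be a compactly supported probability measure on $[0,\infty)$ with mean $1$. A sequence of random positive semidefinite $d\times d$ matrices $W$ is \emph{admissible with limit $\mu$} if:
\begin{enumerate}
\item the law of $W$ is unitarily invariant, $\E W=I$, and $\E\tr W^2$ is bounded;
\item for every $A>0$ there is $L$ such that, for every $\varepsilon>0$ and all large $d$,
$$\PP\big(\|W\|>L\ \text{ or }\ \dist(\mu_W,\mu)>\varepsilon\big)\le e^{-Ad}.$$
\end{enumerate}
The associated random POVM is given by \eqref{eq:model}, with $W_1,\dots,W_k$ independent copies of $W$. If $S$ is singular, we put $M_i=I/k$.
\end{definition}

Wishart matrices with $n/d\to c\in(0,\infty)$ are admissible. This follows from Lemma \ref{lem:gauss} below and from the concentration of $\mu_W$ at speed $d^2$ \cite{GZ}. Their limit is the Marchenko--Pastur law
$$\pi_c=(1-c)_+\delta_0+\frac{c\sqrt{(x_+-x)(x-x_-)}}{2\pi x}\mathbf 1_{[x_-,x_+]}(x)\dd x,\qquad x_\pm=(1\pm c^{-1/2})^2 .$$

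We always work in the regime
\begin{equation}\label{eq:regime}
d\to\infty,\qquad d^{-1}\log k\to R\in(0,\infty).
\end{equation}
Consider $g$ independent copies of an admissible random POVM, built from matrices $W^x_i$ with averages $S^x$. We have $\E\|S^x-I\|^2=O(d/k)$. Together with a union bound, this gives a constant $L$ and a sequence $\varepsilon_d\to0$ such that, with high probability,
\begin{equation}\label{eq:typical}
\|W_i^x\|\le L,\qquad\dist(\mu_{W_i^x},\mu)\le\varepsilon_d,\qquad\|S^x-I\|\le e^{-Rd/3}\qquad\text{for all }x,i.
\end{equation}
By invariance, we may realize $W^x_i$ by conjugating the diagonal matrix of its decreasingly ordered eigenvalues with a Haar unitary $U^x_i$. These unitaries are independent of each other and of all the eigenvalues.

\subsection{The critical rate}

It is useful to have a variational form of \eqref{eq:rate}. For $\beta\ge0$, let
\begin{equation}\label{eq:phi}
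\varphi(\beta)=\inf_{y>0}\big\{\log(1+1/y)+\beta y\big\},\qquad F_\mu(\beta)=\varphi(\beta)-\frac1\kappa\int\varphi(\kappa\beta x)\dd\mu(x).
\end{equation}
The function $\varphi$ is continuous, increasing and concave, with $\varphi(0)=0$ and $\varphi(\beta)\sim\log\beta$ at infinity. For $\beta>0$, the minimizer is $y=\varphi'(\beta)$, and it solves $y(y+1)=1/\beta$. Integrating this relation gives
\begin{equation}\label{eq:phi-int}
\varphi(4u^2)=4\int_0^u\sqrt{1+s^2}\dd s-2u^2 .
\end{equation}

\begin{proposition}\label{prop:rate}
Consider probability measures of mean $1$ on a fixed interval $[0,L]$, with the weak topology.
\begin{enumerate}
\item $R_g(\mu)=\sup_{\beta\ge0}F_\mu(\beta)$. It is positive if and only if $(\int\sqrt x\dd\mu)^2<\kappa$.
\item $R_g$ is lower semicontinuous. It is finite and continuous at $\mu$ if $\mu(\{0\})<1/g$, and infinite if $\mu(\{0\})>1/g$.
\item As $g\to\infty$, $R_g(\mu)$ increases to $R_\infty(\mu):=-\int\log x\dd\mu(x)\in[0,\infty]$.
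\end{enumerate}
\end{proposition}

\begin{proof}
Put $q(s)=\int\sqrt{x/\kappa+s^2x^2}\dd\mu$. By \eqref{eq:phi-int},
$$F_\mu(4u^2)=4\int_0^u\big(\sqrt{1+s^2}-q(s)\big)\dd s .$$
By the Cauchy--Schwarz inequality, the derivative of $q^2$ with respect to $s^2$ is at least $(\int x\dd\mu)^2=1$. Hence the integrand is positive exactly on an initial interval, possibly empty. This proves (1).

The function $F_\mu(\beta)$ is jointly continuous, so $R_g$ is lower semicontinuous. If $\mu(\{0\})<1/g$, there is $\varepsilon>0$ such that $\nu((\varepsilon,L])\ge(1+\varepsilon)\kappa$ for all $\nu$ near $\mu$. Then $F_\nu(\beta)\le\varphi(\beta)-(1+\varepsilon)\varphi(\kappa\varepsilon\beta)$, which tends to $-\infty$. The supremum can therefore be restricted to a fixed compact interval, and continuity follows. If $\mu(\{0\})>1/g$, then $F_\mu(\beta)\ge\varphi(\beta)-\kappa^{-1}\mu((0,L])\varphi(L\beta)\to\infty$.

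For (3), note that the integrand in \eqref{eq:rate} increases with $g$. In the limit the positive part can be dropped, since $x\mapsto\sqrt{x+s^2x^2}$ is concave. Thus
$$\lim_{g\to\infty}R_g(\mu)=\lim_{\beta\to\infty}\int\big(\varphi(\beta)-\varphi(\beta x)\big)\dd\mu(x).$$
Finally, $\varphi(\beta)-\varphi(\beta x)=\int_x^1[u(1+\varphi'(\beta u))]^{-1}\dd u$ converges monotonically to $-\log x$, on $x\le1$ and on $x\ge1$ separately.
\end{proof}

\subsection{Main results}

\begin{theorem}\label{thm:main}
In the regime \eqref{eq:regime}, let $M^1,\dots,M^g$ be independent copies of an admissible random POVM with limit $\mu$. Fix $t\in(0,1]$.
\begin{enumerate}
\item If $R<R_g(\mu_t)$, then $M^1(t),\dots,M^g(t)$ are incompatible with high probability.
\item If $R>R_g(\mu_t)$ and $\mu_t(\{0\})<1/g$, then they are compatible with high probability.
\end{enumerate}
\end{theorem}

The noiseless case is $t=1$. For $t<1$, the condition on the atom holds automatically.

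\begin{theorem}\label{thm:parent}
In the regime \eqref{eq:regime}, let $M$ be an admissible random POVM with limit $\mu$. Fix $t\in(0,1]$.
\begin{enumerate}
\item If $R<R_\infty(\mu_t)$, then
$$\sup_E\ \PP\big(M(t)\text{ is a post-processing of }E\big)\to0,$$
where the supremum is over all deterministic POVMs on $\C^d$.
\item Suppose that $R>R_\infty(\mu_t)$ and that, for some $\delta>0$, with high probability $tW_i+(1-t)I\ge\delta I$ for all $i$. Then $M(t)$ is a post-processing of the uniform POVM with high probability.
\end{enumerate}
\end{theorem}

\section{Interlude: random subspaces and spherical integrals}\label{sec:interlude}

\subsection{Gaussian matrices and random subspaces}

We shall take union bounds over exponentially many events, so we need the following standard estimates with an arbitrary exponent.

\begin{lemma}\label{lem:gauss}
Let $\Gamma$ be a $p\times q$ standard complex Gaussian matrix with $p,q=O(d)$, and let $A>0$. There is $L$ such that $\|\Gamma\|\le L\sqrt d$ outside an event of probability $e^{-Ad}$. If $\liminf(p-q)/d>0$, there is also $\varepsilon>0$ such that, for large $d$, $\Gamma^*\Gamma\ge\varepsilon^2d\,I$ outside an event of probability $2e^{-Ad}$.
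\end{lemma}

\begin{proof}
The first claim is Gaussian concentration of the norm. For the second, take an $(\varepsilon/L)$-net of the unit sphere with at most $(3L/\varepsilon)^{2q}$ points. Each point $v$ satisfies $\PP(\|\Gamma v\|\le2\varepsilon\sqrt d)\le(4\varepsilon^2d)^p/p!\le(C\varepsilon)^{2p}$. A union bound concludes the proof when $\varepsilon$ is small.
\end{proof}

\begin{lemma}\label{lem:angle}
Let $P_1,\dots,P_g$ be independent Haar-distributed projections of rank $r$, with $\lim r/d\in(\kappa,1)$. Let $\Pi$ be the projection onto the intersection of their ranges. Almost surely, $\Pi$ has rank $d-g(d-r)$. For every $A>0$ there is $\delta>0$ such that, for large $d$, with probability at least $1-e^{-Ad}$,
\begin{equation}\label{eq:angle}
\sum_{x=1}^g(I-P_x)\ge\delta(I-\Pi).
\end{equation}
\end{lemma}

\begin{proof}
Realize $\ker P_x$ as the range of a $d\times(d-r)$ Gaussian matrix $\Gamma_x$, and put $\Gamma=[\Gamma_1\cdots\Gamma_g]$. The range of $\Gamma$ is $\ker\Pi$, and $\sum_x(I-P_x)\ge\Gamma\Gamma^*/\|\Gamma\|^2$. Now apply Lemma \ref{lem:gauss}.
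\end{proof}

\subsection{The largest eigenvalue of a sum}

For a Hermitian matrix $H$ and $\theta>0$, the spherical integral is
$$Z_\theta(H)=\int e^{\theta d\langle\psi,H\psi\rangle}\dd\psi .$$
Let $G_\nu(v)=\int(v-x)^{-1}\dd\nu(x)$ for $v$ to the right of the support of $\nu$. At the right edge of the support, $G_\nu$ denotes the right limit. We recall the asymptotics of Guionnet and Ma\"ida, written as the integral of their derivative in $\theta$.

\begin{theorem}[{\cite[Theorem 6]{GM05}}]\label{thm:GM}
Let $H_d$ be uniformly bounded Hermitian matrices with $\mu_{H_d}\to\nu$ and $\lmax(H_d)\to\lambda$. Put $v(s)=G_\nu^{-1}(s)$ if $s<G_\nu(\lambda)$, and $v(s)=\lambda$ otherwise. Then
$$\lim_{d\to\infty}\frac1d\log Z_\theta(H_d)=\int_0^\theta\Big(v(s)-\frac1s\Big)\dd s .$$
\end{theorem}

Fix $m$, and divide $[d]$ into $m$ consecutive blocks with endpoints $\lfloor ld/m\rfloor$. For $h\in\R^m$, let $\hat h$ be the diagonal matrix equal to $h_l$ on the $l$-th block, and let $\av h=m^{-1}\sum_lh_l$. Operations on vectors are entrywise. We write $\nu_h=m^{-1}\sum_l\delta_{h_l}$, and $R_g(a)=R_g(\nu_a)$ when $a\ge0$ and $\av a=1$.

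Let $K_h:(0,\infty)\to(\max h,\infty)$ be the inverse of $G_{\nu_h}$. For $2\le j\le g$, put
$$K_j(s)=jK_h(s)-\frac{j-1}{s},\qquad E_j=\inf_{s>0}K_j(s),\qquad\mathcal I^h_j(\lambda)=\int_0^\infty\big(\lambda-K_j(s)\big)_+\dd s .$$
With $y=1/(K_h(s)-h)$, we have
$$s^2K_j'(s)=j-1-j\av y^2/\av{y^2}.$$
This tends to $-1$ as $s\to0$. If $h$ is not constant, it is strictly increasing in $s$, because $\av{y^2}^2<\av y\av{y^3}$. Hence there is $\theta_j\in(0,\infty]$ such that $K_j'<0$ on $(0,\theta_j)$ and $K_j'>0$ on $(\theta_j,\infty)$. Moreover, $K_j(s)\to j\max h$ as $s\to\infty$.

Let $G_j$ be the Cauchy transform of the free convolution power $\nu_h^{\boxplus j}$. By additivity of the $R$-transform, $G_j$ agrees near $+\infty$ with the inverse of $K_j|_{(0,\theta_j)}$. This inverse is real analytic on $(E_j,\infty)$, and either it or its derivative blows up at $E_j$. By Stieltjes inversion, $E_j$ is the right edge of the support of $\nu_h^{\boxplus j}$, and the two functions agree on all of $(E_j,\infty)$. In particular $G_j(E_j)=\theta_j$.

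For independent Haar unitaries $U_1,\dots,U_g$, define
$$H_j=\sum_{x=1}^jU_x\hat hU_x^*,\qquad\mathcal L_{j,\theta}=\frac{Z_\theta(H_j)}{Z_\theta(\hat h)^j}.$$
By Fubini's theorem, $\E[\mathcal L_{g,\theta}\mid U_1,\dots,U_j]=\mathcal L_{j,\theta}$, and $\mathcal L_{1,\theta}=1$. Let $\PP_\theta$ be the probability measure with density $\mathcal L_{g,\theta}$. The first two parts of the next result follow the argument of \cite{GH,GM20}; see also \cite{MP} for rate functions of this form. The third part says that, per additional matrix, no subfamily is more atypical than the whole family.

\begin{proposition}\label{prop:tilt}
Let $2\le j\le g$ and $\theta>0$. Put $\lambda_j(\theta)=K_j(\theta)$ if $\theta>\theta_j$, and $\lambda_j(\theta)=E_j$ otherwise.
\begin{enumerate}
\item For $\lambda\le j\max h$, we have $\limsup d^{-1}\log\PP(\lmax(H_j)\ge\lambda)\le-\mathcal I_j^h(\lambda)$.
\item In $\PP_\theta$-probability, $\lmax(H_j)\to\lambda_j(\theta)$ and $d^{-1}\log\mathcal L_{j,\theta}\to\mathcal I^h_j(\lambda_j(\theta))$.
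\item $\mathcal I_j^h(\lambda_j(\theta))/(j-1)\le\mathcal I_g^h(\lambda_g(\theta))/(g-1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
By asymptotic freeness and concentration on the unitary group at speed $d^2$ \cite[Sections 4.4 and 5.4]{AGZ}, there are events $\mathcal T_d$ on which $\mu_{H_j}\to\nu_h^{\boxplus j}$ uniformly, with $\PP(\mathcal T_d^c)\le e^{-d^{3/2}}$ for large $d$. Since $\mathcal L_{j,\theta}\le e^{O(d)}$, we may ignore $\mathcal T_d^c$ under both measures.

Let $\bar\lambda=\max(\lmax(H_j),E_j)\in[E_j,j\max h]$. On $\mathcal T_d$ we have $\bar\lambda=\lmax(H_j)+o(1)$. Theorem \ref{thm:GM} and a subsequence argument give, uniformly on $\mathcal T_d$,
\begin{equation}\label{eq:Phi}
\frac1d\log\mathcal L_{j,\theta}=\Phi(\theta,\bar\lambda)+o(1),\qquad\Phi(\theta,\lambda)=\int_0^\theta\big(\lambda-K_j(s)\big)\mathbf 1_{s>G_j(\lambda)}\dd s .
\end{equation}
The function $\Phi$ is continuous and nondecreasing in $\lambda$, and $\sup_\theta\Phi(\theta,\lambda)=\mathcal I_j^h(\lambda)$. Markov's inequality for $\mathcal L_{j,\theta}$ proves (1) for $\lambda\ge E_j$. For smaller $\lambda$ the rate is zero.

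Suppose that $\Phi(\theta,\lambda)<\Phi(\theta',\lambda)$ for some $\theta'$. When $\bar\lambda$ is near $\lambda$, the ratio $\mathcal L_{j,\theta}/\mathcal L_{j,\theta'}$ is exponentially small on $\mathcal T_d$. Since $\E\mathcal L_{j,\theta'}=1$, this event has vanishing $\PP_\theta$-probability. By compactness, $\bar\lambda$ concentrates near those $\lambda$ for which $\theta$ maximizes $\Phi(\cdot,\lambda)$. For $\lambda>E_j$, this requires $\theta>\theta_j$ and $K_j(\theta)=\lambda$. For $\lambda=E_j$, it requires $\theta\le\theta_j$. The only such point is therefore $\lambda_j(\theta)$, and (2) follows from \eqref{eq:Phi}.

Finally, the shape of $K_j$ gives
$$\frac{\mathcal I_j^h(\lambda_j(\theta))}{j-1}=\sup_{0<u\le\theta}\int_u^\theta\Big[\frac1s-\frac1\theta-\frac j{j-1}\big(K_h(s)-K_h(\theta)\big)\Big]\dd s .$$
As $K_h$ is decreasing, the integrand increases with $j$. This proves (3).
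\end{proof}

\subsection{Optimizing the witness}

The next identity is used in both halves of Theorem \ref{thm:main}.

\begin{proposition}\label{prop:var}
Let $a\in[0,\infty)^m$ with $\av a=1$. For all $h\in\R^m$,
$$\mathcal I_g^h\big(g\av{ah}\big)\le(g-1)R_g(a).$$
If all entries of $a$ are positive, equality holds for some $h$.
\end{proposition}

\begin{proof}
The left side is the supremum of $\int_\theta^{\theta'}(g\av{ah}-K_g(s))\dd s$ over $0<\theta<\theta'$. Since $K_{\alpha h}(s)=\alpha K_h(\alpha s)$ for $\alpha>0$, we may rescale $h$ and assume $\theta'=\theta+1$. Put
$$y=\frac1{K_h(\theta)-h},\qquad y'=\frac1{K_h(\theta+1)-h},\qquad\beta=\frac1{\theta(\theta+1)} .$$
Then $\av y=\theta$ and $\av{y'-y-a}=0$. An antiderivative of $K_h$ is $sK_h(s)-\av{\log(K_h(s)-h)}$, whose value at $\theta$ is $1+\av{hy}+\av{\log y}$. Therefore
\begin{align*}
\int_\theta^{\theta+1}K_h(s)\dd s-\av{ah}&=\av{h(y'-y-a)}+\Big\langle\log\frac{y'}y\Big\rangle=\Big\langle\frac{y+a}{y'}-1+\log\frac{y'}y\Big\rangle\\
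&\ge\av{\log(1+a/y)}\ \ge\ \av{\varphi(\kappa\beta a)}-\kappa\beta\theta .
\end{align*}
The second equality uses $h=K_h(\theta+1)-1/y'$. The inequalities use $u-1\ge\log u$ and the definition of $\varphi$. Since $\log(1+1/\theta)=\varphi(\beta)-\beta\theta$ and $g\kappa=g-1$, we obtain
$$\int_\theta^{\theta+1}\big(g\av{ah}-K_g(s)\big)\dd s\le(g-1)F_{\nu_a}(\beta)\le(g-1)R_g(a).$$

For equality, we may assume $R_g(a)>0$. As $a>0$, the function $F_{\nu_a}$ attains its maximum at some $\beta\in(0,\infty)$. Put $\theta=\varphi'(\beta)$ and $y=a\,\varphi'(\kappa\beta a)$. The equation $F_{\nu_a}'(\beta)=0$ reads $\av y=\theta$, and we have $1/y-1/(y+a)=\kappa\beta$. For $h=-1/(y+a)$ it follows that $K_h(\theta)=\kappa\beta$, $K_h(\theta+1)=0$ and $y'=y+a$. All the inequalities above are then equalities.
\end{proof}

\section{Incompatibility below the critical rate}\label{sec:below}

We use a witness of the kind considered in \cite[Proposition 2.7]{BLN}. We allow its eigenvalue bound to fail for a small fraction of the outcomes of the first POVM. This reduces the union bound from $k^g$ to $k^{g-1}$ terms, which is needed for sharpness.

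\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
For $t'<t$, let $a\in\R^m$ consist of the averages of the decreasing quantile function of $\mu_{t'}$ over $m$ equal intervals. Its entries are positive. By lower semicontinuity, we can choose $t'$ and $m$ so that $R_g(a)>R$. By Proposition \ref{prop:var} and monotone convergence, there are $h\in\R^m$ and $\lambda<g\av{ah}$ with $\mathcal I_g^h(\lambda)>(g-1)R$.

Put $X^x_i=U^x_i\hat hU^{x*}_i$ and $H_\bi=\sum_xX^x_{i_x}$. Call $i\in[k]$ \emph{bad} if $\lmax(H_\bi)\ge\lambda$ for some $\bi$ with $i_1=i$. By Proposition \ref{prop:tilt}(1), the expected fraction of bad indices is at most
$$k^{g-1}\,\PP(\lmax(H_g)\ge\lambda)\to0 .$$
With high probability, this fraction is $o(1)$ and \eqref{eq:typical} holds. In that case $\tr M^1_i(t')\le2/k$ for all $i$, and
$$\sum_{x,i}\tr\big(M^x_i(t')X^x_i\big)=g\av{ah}+o(1).$$
If the $M^x(t')$ had a joint POVM $(N_\bi)$, the same sum would equal
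$$\sum_\bi\tr(N_\bi H_\bi)\le\lambda+\big(g\|\hat h\|+|\lambda|\big)\sum_{i\text{ bad}}\tr M_i^1(t')=\lambda+o(1),$$
a contradiction. So the POVMs are incompatible at $t'$, and hence at $t$.
\end{proof}

\section{Compatibility above the critical rate}\label{sec:above}

We first build a joint measurement whose outcomes are tuples of unitaries. We then sample it and correct the errors.

\subsection{A continuous joint measurement}

Let $\kappa m<m_0<m$, and let $P$ be the projection onto the first $m_0$ blocks. Given $U_1,\dots,U_g$, put $P_x=U_xPU_x^*$ and let $\Pi$ project onto the intersection of their ranges. For $V\subseteq[g]$, write $U_V=(U_x)_{x\in V}$. Expectations refer to independent Haar unitaries.

\begin{proposition}\label{prop:cont}
Let $a\in\R^m$ be positive on the first $m_0$ coordinates and zero elsewhere, with $\av a=1$, and let $R'>R_g(a)$. Let $a_d\to a$ have the same support as $a$ and satisfy $\tr\hat a_d=1$. For all large $d$, there is a measurable function $f$ on $\mathcal U(d)^g$, with values in the positive semidefinite matrices, such that:
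\begin{enumerate}
\item $f=\Pi f\Pi$;
\item $\E[\tr f\mid U_V]\le2e^{(|V|-1)R'd}$ for all nonempty $V\subseteq[g]$;
\item $\E[f\mid U_x]=U_x\hat a_dU_x^*$ for all $x$.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider the convex set of functions $f\ge0$ that satisfy (1), (2) and $\E\tr f=1$, and that have the following symmetries. They are invariant under permutations of their arguments, and under right multiplication of any argument by a block diagonal unitary. They also satisfy $f(OU_1,\dots,OU_g)=Of(U_1,\dots,U_g)O^*$ for all unitaries $O$. For such an $f$,
$$\E[f\mid U_x]=U_x\hat bU_x^*,$$
where $b$ does not depend on $x$, is supported on $[m_0]$, and satisfies $\tr\hat b=1$. These vectors $b$ form a uniformly bounded convex set $\mathcal B_d$. We must show that $a_d\in\mathcal B_d$.

Suppose that this fails along a subsequence. Separating within the hyperplane $\{b\in\R^{m_0}:\tr\hat b=1\}$, we find $h_d\in\R^{m_0}$, with zero sum and sup norm $1$, such that $\tr(\hat h_d\hat b)\le\tr(\hat h_d\hat a_d)$ on $\mathcal B_d$. Along a further subsequence $h_d\to h$, and so
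\begin{equation}\label{eq:sep}
\tr(\hat h\hat b)\le\av{ah}+o(1)\qquad\text{for all }b\in\mathcal B_d .
\end{equation}
Let $a'$ be $a$ plus a small positive multiple of $h$. By Proposition \ref{prop:rate}(2), we can arrange that $a'$ is positive on $[m_0]$ and that $R_g(a')<R'$. Write $\av{a'h}=\av{ah}+3\eta$, with $\eta>0$.

Take $\delta$ from Lemma \ref{lem:angle} with $A=gR'+1$. Extend $h$ to the remaining coordinates by the value $-\Lambda$, where $\Lambda=4g/(\delta\eta)$. This does not affect \eqref{eq:sep}. The number $\lambda=g\av{a'h}$ is smaller than $g\max h$, so there is $\theta>0$ with $\lambda_g(\theta)=\max(\lambda,E_g)$. By Proposition \ref{prop:var},
$$\mathcal I_g^h(\lambda_g(\theta))=\mathcal I_g^h(\lambda)<(g-1)R'.$$
Let $\mathcal E$ be the event on which \eqref{eq:angle} holds, $\lmax(H_g)\ge\lambda-g\eta$, and
$$\mathcal L_{|V|,\theta}(U_V)\le e^{(|V|-1)R'd}\qquad\text{for all nonempty }V\subseteq[g].$$
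The last two conditions have $\PP_\theta$-probability tending to $1$, by parts (2) and (3) of Proposition \ref{prop:tilt}. When they hold, the density of $\PP_\theta$ is at most $e^{gR'd}$. By the choice of $\delta$, it follows that $\PP_\theta(\mathcal E)\to1$.

Let $\lambda_\Pi$ be the largest eigenvalue of the compression of $H_g$ to the range of $\Pi$. Write $H_g=H^0-\Lambda\sum_x(I-P_x)$, where $\|H^0\|\le g$. On $\mathcal E$, a unit vector $\psi$ with $\|(I-\Pi)\psi\|=s$ satisfies
$$\langle\psi,H_g\psi\rangle\le\lambda_\Pi+4gs-\Lambda\delta s^2\le\lambda_\Pi+g\eta .$$
Thus $\lambda_\Pi\ge\lambda-2g\eta$ on $\mathcal E$. Let $Q$ project onto the top eigenspace of the compression, and define
$$f=\frac{\mathcal L_{g,\theta}\mathbf 1_{\mathcal E}}{\PP_\theta(\mathcal E)}\cdot\frac Q{\tr Q}.$$
This function has the required symmetries and satisfies (1). It satisfies (2) for large $d$, because $\E[\mathcal L_{g,\theta}\mid U_V]=\mathcal L_{|V|,\theta}(U_V)$. Its vector $b$ obeys
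$$g\tr(\hat h\hat b)=\E\tr(fH_g)\ge\lambda-2g\eta=g\big(\av{ah}+\eta\big),$$
which contradicts \eqref{eq:sep}.
\end{proof}

\subsection{Sampling and exact correction}

We shall split each effect into several pieces, so we must allow some dependence between outcomes. A \emph{sample} consists of disjoint sets $\Omega_1,\dots,\Omega_g$ of size at most $kd$, positive weights $w(\omega)$ summing to $1$ on each $\Omega_x$, and Haar unitaries $U_\omega$. We require each $\Omega_x$ to be partitioned into classes of weight at most $2/k$, such that the families of unitaries indexed by the different classes are all independent. The sets, weights and classes are deterministic.

Let $F$ be a function of $\bo\in\Omega_1\times\dots\times\Omega_g$, and let $V\subseteq[g]$. We denote by $\Av_VF$ its weighted average over the indices $\omega_y$, $y\notin V$. The \emph{marginal} $F_\omega$ at $\omega\in\Omega_x$ is the value of $\Av_{\{x\}}F$ at $\omega$. Functions on $\mathcal U(d)^g$ are evaluated at $(U_{\omega_1},\dots,U_{\omega_g})$.

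\begin{lemma}\label{lem:sample}
Let $0\le R'<R$ and $V\subseteq[g]$. Suppose that $F:\mathcal U(d)^g\to\C$ satisfies one of the following, with constants independent of $d$:
\begin{enumerate}
\item[(a)] $\E[\,|F|\mid U_{V'}]\le d^Ce^{|V'\setminus V|R'd}$ whenever $V\subseteq V'\subseteq[g]$;
\item[(b)] $\E|F|^p\le C_pd^{Cp}$ for every $p$.
\end{enumerate}
Then, outside an event of exponentially small probability,
$$\big|\Av_VF-\E[F\mid U_V]\big|\le e^{-(R-R')d/4}\qquad\text{for all }(\omega_x)_{x\in V}.$$
\end{lemma}

\begin{proof}
Fix $(\omega_x)_{x\in V}$ and put $\bar F=F-\E[F\mid U_V]$. Expand $\E|\Av_V\bar F|^{2p}$ as a weighted sum over sequences of $2p$ tuples. For the $l$-th tuple, let $V_l\subseteq[g]\setminus V$ be the set of coordinates in which its class has already appeared in an earlier tuple. Sequences with prescribed sets $V_l$ have total weight at most $(4p/k)^s$, where $s=\sum_l|V_l|$.

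Join two tuples if they share a class in a coordinate outside $V$. A term with an isolated tuple vanishes. Otherwise the graph has at most $p$ components. The $l$-th tuple meets at most $|V_l|$ earlier components, so the number of components is at least $2p-s$. Hence $s\ge p$.

Under (a), integrate out the new classes of each tuple, starting from the last tuple. This bounds the expectation of the term by $(2d^C)^{2p}e^{sR'd}$. Under (b), H\"older's inequality bounds it by $O(d^{2Cp})$. In both cases,
$$\E|\Av_V\bar F|^{2p}=O\big(d^{2Cp}(e^{R'd}/k)^p\big).$$
For $p$ large, Markov's inequality and a union bound over at most $(kd)^g$ choices finish the proof.
\end{proof}

The lemma applies to matrix valued functions entry by entry. To remove the remaining errors we use the following result, proved in the Appendix. We keep the projection $P$ of the previous subsection, and put $P_\omega=U_\omega PU_\omega^*$.

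\begin{lemma}\label{lem:correct}
Fix $\gamma>0$. With high probability, the following holds for all families of projections $\tilde P_\omega$ with $\|\tilde P_\omega-P_\omega\|\le e^{-\gamma d}$. Let $\tilde\Pi(\bo)$ project onto the intersection of the ranges of the $\tilde P_{\omega_x}$.
\begin{enumerate}
\item $\|\tilde\Pi(\bo)-\Pi(\bo)\|=O(e^{-\gamma d})$ for all $\bo$.
\item Let $e_\omega=\tilde P_\omega e_\omega\tilde P_\omega$ be Hermitian matrices such that $\sum_{\omega\in\Omega_x}w(\omega)e_\omega$ does not depend on $x$. Then there are Hermitian matrices $X(\bo)$, supported in $\tilde\Pi(\bo)$, with
$$X_\omega=e_\omega\ \text{ for all }\omega,\qquad\max_\bo\|X(\bo)\|\le e^{o(d)}\max_\omega\|e_\omega\| .$$
\end{enumerate}
\end{lemma}

\subsection{Construction of the joint POVM}

\begin{proof}[Proof of Theorem \ref{thm:main}(2)]
Replace $W_i^x$ by $tW_i^x+(1-t)I$, and $\mu$ by $\mu_t$. On the event \eqref{eq:typical}, we can write
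$$kM^x_i(t)=T_i^xW_i^xT_i^{x*},\qquad\|T^x_i-I\|\text{ exponentially small}.$$
For $t=1$, take $T^x_i=(S^x)^{-1/2}$. For $t<1$, both $kM^x_i(t)$ and $W^x_i$ are at least $(1-t)I$ and they are exponentially close, so we take $T_i^x=(kM_i^x(t))^{1/2}(W_i^x)^{-1/2}$. We now condition on the eigenvalues, assuming that they satisfy the first two bounds in \eqref{eq:typical}.

\smallskip\noindent\emph{Step 1: reduction to a common spectrum.}
Let $q$ be the decreasing quantile function of $\mu$. For large $m$, put
$$a^+_1=2L+1,\qquad a^+_l=q\Big(\frac{l-2}m\Big)+\frac1m\quad(2\le l\le m).$$
For large $d$, the ordered eigenvalues of each $W_i^x/\tr W_i^x$ are bounded by the corresponding diagonal entries of $\hat a^+$. Let $m_0$ be the largest index with $\sum_{l\le m_0}a_l^+<m$. Since $\av{a^+}>1$, we have $m_0<m$. Define $a$ by setting the entries of $a^+$ after $m_0$ to zero and increasing the first entry until $\av a=1$. That entry stays below $4L+2$.

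Viewed as step functions, $a^+\to q$ and $(a-a^+)_+\to0$ in $L^1$ as $m\to\infty$. Since $a$ and $q$ both have mean $1$, also $a\to q$. By Proposition \ref{prop:rate}(2) and the hypothesis $\mu(\{0\})<1/g$, we can fix $m$ so that
$$R_g(a)<R,\qquad\kappa m<m_0<m .$$
Change the first entry of $a$ by $o(1)$ to obtain $a_d$ with $\tr\hat a_d=1$, and put $D=\hat a_d$. For large $d$, the diagonal of $D$ dominates each normalized spectrum on the first $m_0$ blocks and vanishes afterwards. It therefore majorizes each of them.

By the theorems of Rado and Carath\'eodory, there are probability weights $p^x_{il}$ and permutation matrices $\sigma^x_{il}$, $l\in[d]$, depending only on the eigenvalues, such that
$$W^x_i=(\tr W^x_i)\sum_{l=1}^dp^x_{il}\,(U^x_i\sigma^x_{il})D(U^x_i\sigma^x_{il})^* .$$
Let $\Omega_x$ consist of the triples $\omega=(x,i,l)$ with $p^x_{il}>0$, and put
$$U_\omega=U^x_i\sigma^x_{il},\qquad w(\omega)=\frac{p^x_{il}\tr W^x_i}{\sum_j\tr W^x_j}.$$
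This is a sample, with one class for each $(x,i)$. The POVM $M^x(t)$ is obtained by merging outcomes of the POVM
\begin{equation}\label{eq:refined}
\big(w(\omega)\,T_\omega U_\omega DU_\omega^*T_\omega^*\big)_{\omega\in\Omega_x},\qquad T_\omega=\Big(\frac1k\sum_j\tr W_j^x\Big)^{1/2}T_i^x .
\end{equation}
With high probability, all the $T_\omega$ are exponentially close to $I$. It suffices to prove that the POVMs \eqref{eq:refined} are compatible.

\smallskip\noindent\emph{Step 2: an approximate joint POVM.}
Write $D=(1-\varepsilon)D'+\varepsilon P/\tr P$. If $\varepsilon>0$ is small, Proposition \ref{prop:cont} applies to $D'$ with some $R'<R$, by continuity of $R_g$. Let $f$ be the resulting function, and put
$$F=(1-\varepsilon)f+\varepsilon\,\Pi/\tr\Pi .$$
By invariance, $\E[\Pi/\tr\Pi\mid U_x]=P_x/\tr P$. Hence $\E[F\mid U_x]=U_xDU_x^*$. The entries of $F$ satisfy condition (a) of Lemma \ref{lem:sample} with $V=\{x\}$. Thus, with high probability, every marginal $F_\omega$ is exponentially close to $U_\omega DU_\omega^*$.

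\smallskip\noindent\emph{Step 3: correction.}
Let $\tilde P_\omega$ project onto the range of $T_\omega P_\omega$. It is exponentially close to $P_\omega$, so Lemma \ref{lem:correct} applies. Put $\tilde F=\tilde\Pi F\tilde\Pi$. Since $F=\Pi F\Pi\ge\varepsilon\Pi$, for large $d$ we have
$$\tilde F\ge\frac\varepsilon2\tilde\Pi,\qquad\|\tilde F-F\|\le2d\,\|\tilde\Pi-\Pi\|\tr F .$$
The marginals of $\tr F$ are at most $2$. It follows that the errors
$$e_\omega=T_\omega U_\omega DU_\omega^*T_\omega^*-\tilde F_\omega$$
are exponentially small. They are supported in $\tilde P_\omega$, and $\sum_{\omega\in\Omega_x}w(\omega)e_\omega=I-\Av_\emptyset\tilde F$ for every $x$. Lemma \ref{lem:correct}(2) gives exponentially small matrices $X(\bo)$, supported in $\tilde\Pi(\bo)$, with marginals $e_\omega$. For large $d$, the matrices
$$N_\bo=w(\omega_1)\cdots w(\omega_g)\big(\tilde F(\bo)+X(\bo)\big)$$
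are positive semidefinite. They form a joint POVM for \eqref{eq:refined}.
\end{proof}

\section{A common parent for almost all POVMs}\label{sec:parent}

The negative half of Theorem \ref{thm:parent} follows from Theorem \ref{thm:main}. For the positive half, we cover the sphere with the Scrooge densities of Jozsa, Robb and Wootters \cite{JRW}.

\begin{proof}[Proof of Theorem \ref{thm:parent}]
For (1), choose $g$ with $R<R_g(\mu_t)$, using Proposition \ref{prop:rate}(3). If $M(t)$ is a post-processing of $E$ with probability $p$, then $g$ independent copies are compatible with probability at least $p^g$. Theorem \ref{thm:main}(1) shows that $p\to0$, uniformly in $E$.

For (2), replace $W_i$ by $tW_i+(1-t)I$. Condition on the eigenvalues, assuming that they are at least $\delta$ and satisfy the first two bounds in \eqref{eq:typical}. Write $W_i=(1-\eta)B_i+\eta I$. For small $\eta\in(0,\delta)$ and $\varepsilon>0$, there is $R'<R$ such that $-\tr\log B_i+2\varepsilon\le R'$ for all $i$ and all large $d$. Define
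$$u_i(\psi)=(\det B_i)^{-1}\langle\psi,B_i^{-1}\psi\rangle^{-d-1}.$$
Let $\xi$ be a complex Gaussian vector with covariance $B_i$. In polar coordinates, for every measurable subset $\mathcal O$ of the sphere,
$$d\int_{\mathcal O}\psi\psi^*u_i(\psi)\dd\psi=\E\big[\xi\xi^*\mathbf 1_{\xi/\|\xi\|\in\mathcal O}\big].$$
For the whole sphere this equals $B_i$. Now set $u_i$ to zero wherever $\langle\psi,B_i^{-1}\psi\rangle<e^{-\varepsilon}$, so that $u_i\le e^{R'd}$. Both $\langle\xi,B_i^{-1}\xi\rangle/d$ and $\|\xi\|^2/d$ concentrate exponentially around $1+o(1)$. Hence this truncation changes the integral by an exponentially small amount.

For fixed $\psi$, the variables $u_i(\psi)$ are independent, and their means are at most $\tr B_i=1+o(1)$. By Chernoff's bound, their average exceeds $1+\eta/2$ with probability at most $\exp(-c_\eta ke^{-R'd})$, where $c_\eta>0$. With high probability, the set of such $\psi$ therefore has measure at most $e^{-2Rd}$. Set all the $u_i$ to zero on this set as well; the loss is again exponentially small. Then
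$$r(\psi):=1-\frac{1-\eta}k\sum_iu_i(\psi)\ge\frac\eta2,\qquad p_0(i|\psi):=\frac{(1-\eta)u_i(\psi)+r(\psi)}k$$
defines a Markov kernel $p_0$. Let $M'$ be the corresponding post-processing of the uniform POVM. Up to exponentially small errors, $kM_i'$ equals $W_i+I-k^{-1}\sum_jW_j$. By \eqref{eq:typical}, the matrices $e_i=k(M_i(t)-M_i')$ are exponentially small with high probability. They sum to zero.

Put $z_i=(d+1)e_i-(\Tr e_i)I$. Then $d\int\psi\psi^*\langle\psi,z_i\psi\rangle\dd\psi=e_i$ and $\sum_iz_i=0$. For large $d$, $p_0(i|\psi)+\langle\psi,z_i\psi\rangle/k$ is a Markov kernel, and it produces $M(t)$ exactly.
\end{proof}

\section{Comparing the thresholds}\label{sec:examples}

\subsection{Haar-random POVMs}

\begin{corollary}\label{cor:haar}
Consider Haar-random POVMs of parameters $(d,k;n)$ in the regime \eqref{eq:regime}, with $n/d\to c\in(0,\infty)$.
\begin{enumerate}
\item If $c\ne1-1/g$, the probability that $g$ independent copies are compatible tends to $0$ for $R<R_g(\pi_c)$, and to $1$ for $R>R_g(\pi_c)$. The rate is infinite for $c<1-1/g$ and finite for $c>1-1/g$. It is positive on some interval to the right of $1-1/g$.
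\item If $c>1$, the probability of being a post-processing of the uniform POVM tends to $0$ or to $1$, according as $R$ is smaller or larger than
$$R_\infty(\pi_c)=1+(c-1)\log(1-1/c).$$
No other deterministic parent has a smaller threshold.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\pi_c(\{0\})=(1-c)_+$. At $c=\kappa$, the Cauchy--Schwarz inequality gives $(\int\sqrt x\dd\pi_c)^2<\kappa$, and this persists for nearby $c$. So (1) follows from Theorem \ref{thm:main} and Proposition \ref{prop:rate}. For $c>1$, Lemma \ref{lem:gauss} gives the lower bound required in Theorem \ref{thm:parent}. The value of $\int\log x\dd\pi_c$ is classical.
\end{proof}

In particular, a transition at a positive finite rate already occurs for two POVMs, when $c$ is slightly larger than $1/2$.

\subsection{The Lebesgue measure}

\begin{corollary}\label{cor:leb}
In the regime \eqref{eq:regime}, the relative volume of the compatible $g$-tuples among all $g$-tuples of $k$-outcome POVMs on $\C^d$ tends to $0$ if $R<R_g(\pi_1)$, and to $1$ if $R>R_g(\pi_1)$. We have
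$$R_2(\pi_1)=R_3(\pi_1)=0,\qquad R_4(\pi_1)=\log3+\frac43-\frac{8(1+2\mathsf G)}{3\pi},\qquad R_g(\pi_1)\uparrow1 .$$
If $R\ge1$ and $t<1$ is fixed, then for all POVMs $M$ outside a set of vanishing relative volume, $M(t)$ is a post-processing of the uniform POVM.
\end{corollary}

\begin{proof}
The first claim is Corollary \ref{cor:haar}(1) with $n=d$. Substituting $x=4(1-u^2)$ and $v=2\sqrt\kappa\,s$, we find
\begin{align*}
\int\sqrt{x/\kappa+s^2x^2}\dd\pi_1(x)&=\frac8{\pi\sqrt\kappa}\int_0^1u^2\sqrt{1+v^2(1-u^2)}\dd u\\
&=\frac{(1+v^2)^2\arctan v-v(1-v^2)}{\pi\sqrt\kappa\,v^3}.
\end{align*}
In particular $(\int\sqrt x\dd\pi_1)^2=64/(9\pi^2)$, which lies between $2/3$ and $3/4$. Thus $R_2=R_3=0<R_4$. For $\kappa=3/4$, the last display equals $\sqrt{1+s^2}$ at $v=1$. By the proof of Proposition \ref{prop:rate}(1),
$$R_4(\pi_1)=4\int_0^{1/\sqrt3}\sqrt{1+s^2}\dd s-\frac8{3\pi}\int_0^1\Big(\frac{\arctan v-v}{v^3}+\frac{2\arctan v}v+v\arctan v+1\Big)\dd v .$$
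The first term is $\log3+4/3$. The four summands in the second integral contribute $1/2-\pi/4$, $2\mathsf G$, $\pi/4-1/2$ and $1$. Finally, $R_\infty(\pi_1)=1$, and $R_\infty((\pi_1)_t)\le t$ by convexity of $-\log$. The remaining claims follow from Proposition \ref{prop:rate}(3) and Theorem \ref{thm:parent}.
\end{proof}

\subsection{Robustness to noise}

The \emph{compatibility degree} of $M^1,\dots,M^g$ is the largest $t\in[0,1]$ for which the $M^x(t)$ are compatible \cite{BLN}.

\begin{corollary}
In the setting of Theorem \ref{thm:main}, the compatibility degree converges in probability to $\sup\{t\in[0,1]:R_g(\mu_t)<R\}$.
\end{corollary}

\begin{proof}
By \eqref{eq:phi} and concavity of $\varphi$, the function $t\mapsto R_g(\mu_t)$ is convex. It is nonnegative and vanishes at $0$. It is therefore smaller than $R$ below the supremum and larger than $R$ above it. Now apply Theorem \ref{thm:main}.
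\end{proof}

Our results concern identically distributed POVMs and finite positive rates. They do not describe the window around the critical rate, or exact compatibility above it in the noiseless boundary case $\mu(\{0\})=1/g$. It would be interesting to find the region of compatible rates for POVMs with different spectra and different numbers of outcomes. There, the symmetry behind Proposition \ref{prop:tilt}(3) is lost, and subfamilies may impose further constraints.

\appendix
\section{Proof of the correction lemma}

We prove Lemma \ref{lem:correct}. Let $r$ be the rank of $P$, so that $\lim r/d\in(\kappa,1)$.

By Lemma \ref{lem:angle} and a union bound, with high probability \eqref{eq:angle} holds for all $\bo$, with a fixed $\delta$. The matrix $\sum_x(I-P_{\omega_x})$ then has $g(d-r)$ eigenvalues that are at least $\delta$, and its other eigenvalues vanish. The perturbed sum is within $ge^{-\gamma d}$ of it and has rank at most $g(d-r)$. It therefore has the same rank and a gap $\delta/2$. Part (1) follows by perturbation of spectral projections.

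For part (2), we regard Hermitian matrices as quadratic forms. If $Q$ is a projection of rank $q$, put
$$(z,z')_Q=\int_{\psi\in\operatorname{Ran}Q}\langle\psi,z\psi\rangle\langle\psi,z'\psi\rangle\dd\psi=\Tr\big(z'\Delta_Q(z)\big),\qquad\Delta_Q(z)=\frac{QzQ+\Tr(Qz)Q}{q(q+1)} .$$
This is an inner product on the space $\mathcal Q(Q)$ of Hermitian matrices supported in $Q$. Its norm is within a factor $O(d)$ of the Hilbert--Schmidt norm.

\subsection{Subspaces through a common vector}

Choose $\psi$ uniformly. Given $\psi$, choose $P_1,\dots,P_g$ independently and uniformly among the rank $r$ projections that fix $\psi$. By invariance, each $P_x$ is Haar distributed. Also by invariance, given all the $P_x$, the vector $\psi$ is uniform in the range of $\Pi$. We claim that the law of $(P_1,\dots,P_g)$ has a density $J$ with respect to the product Haar measure, and that
\begin{equation}\label{eq:J}
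\E J^p=O(1)\qquad\text{for every fixed }p .
\end{equation}

Indeed, generate the kernels as in Lemma \ref{lem:angle}, but with Gaussian columns in $\psi^\perp$. The law of $\Gamma$ is still invariant under left multiplication by unitaries. The matrix $\Gamma^*\Gamma$ is now Wishart with $d-1$ degrees of freedom instead of $d$. Hence the new law of $\Gamma$ has density proportional to $\det(\Gamma^*\Gamma)^{-1}$ with respect to the standard Gaussian law. Under the standard law, this determinant is a product of $g(d-r)$ independent Gamma variables, whose shape parameters are all of order $d$. The $p$-th moment of the normalized density is thus a product of at most $d$ factors $1+O(1/d)$. Since $J$ is a conditional expectation of this density, \eqref{eq:J} follows.

By Markov's inequality and a union bound, with high probability $J(\bo)\le e^{o(d)}$ for all $\bo$.

\subsection{A spectral gap}

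Let $\mathcal H$ be the Hilbert space of square integrable fields $z(Q)\in\mathcal Q(Q)$, where $Q$ is a Haar projection of rank $r$. For a function $u$ on projective space, let $(\mathcal Au)(Q)$ be the orthogonal projection of the restriction $u|_{\operatorname{Ran}Q}$ onto the quadratic forms. This defines a contraction $\mathcal A:L^2(\C\mathrm P^{d-1})\to\mathcal H$. The value $(\mathcal A^*z)(\psi)$ is the mean of $\langle\psi,z(Q)\psi\rangle$ over the projections $Q$ that fix $\psi$. By the construction of $J$,
\begin{equation}\label{eq:pop}
\begin{aligned}
\E\big[J\,(z(P_1),z'(P_1))_\Pi\mid P_1\big]&=(z(P_1),z'(P_1))_{P_1},\\
\E\big[J\,(z(P_1),z'(P_2))_\Pi\big]&=\langle z,\mathcal A\mathcal A^*z'\rangle .
\end{aligned}
\end{equation}

The space $L^2(\C\mathrm P^{d-1})$ is the sum of the spaces $\mathcal Y_l$ of harmonic polynomials of bidegree $(l,l)$, which are inequivalent irreducible representations of $\mathcal U(d)$ \cite[Chapter 12]{Rudin}. On $\mathcal Y_0\oplus\mathcal Y_1=\mathcal Q(I)$, the map $\mathcal A$ is the isometry $\mathcal A_0:Z\mapsto(QZQ)_Q$. We claim that
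\begin{equation}\label{eq:gap}
\mathcal T:=\mathcal A\mathcal A^*-\mathcal A_0\mathcal A_0^*\qquad\text{satisfies}\qquad\|\mathcal T\|=O(1/d).
\end{equation}

By Schur's lemma, $\mathcal A^*\mathcal A$ is a scalar $\alpha_l$ on $\mathcal Y_l$, and $\|\mathcal T\|=\sup_{l\ge2}\alpha_l$. The reproducing kernel of $\mathcal Q(Q)$ is $r(r+1)\tau-r$, where $\tau=|\langle\psi,\psi'\rangle|^2$. Averaging $\|\mathcal Au\|^2$ over an orthonormal basis of $\mathcal Y_l$ gives
$$\alpha_l=\E\big[(r(r+1)\tau-r)\,\zeta_l(\tau)\big].$$
Here $\psi,\psi'$ are independent and uniform in $\C^r$, and $\zeta_l$ is the zonal function of $\mathcal Y_l$, normalized by $\zeta_l(1)=1$.

The function $\zeta_l(|\psi_1|^2)$ is the average of the harmonic polynomial $(\psi_1+\psi_2)^l(\bar\psi_1-\bar\psi_2)^l$ over the stabilizer of the first basis vector. For $l\ge2$, the modulus of this polynomial on the sphere is at most $(|\psi_1|^2+|\psi_2|^2)^2$. Hence $|\zeta_l(\tau)|\le2\tau^2+O(d^{-2})$, uniformly in $l\ge2$. Since $\E\tau^j=O(d^{-j})$, we obtain \eqref{eq:gap}.

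\subsection{The sampled form}

Let $\mathcal V_x=\bigoplus_{\omega\in\Omega_x}\mathcal Q(P_\omega)$, with the inner products weighted by $w(\omega)$, and let $\mathcal V=\bigoplus_x\mathcal V_x$. On $\mathcal V$, consider the nonnegative form
$$B(z,z')=\sum_\bo w(\omega_1)\cdots w(\omega_g)\,J(\bo)\Big(\sum_xz_{\omega_x},\sum_xz'_{\omega_x}\Big)_{\Pi(\bo)},$$
which we identify with an operator. Define $\mathcal A_x:\mathcal Q(I)\to\mathcal V_x$ by $\mathcal A_xZ=(P_\omega ZP_\omega)_\omega$.

By \eqref{eq:pop}, the operator $\mathcal T$ has an integral kernel $\mathcal T(Q,Q')$. Its norm is at most $d^C(1+\E[J\mid P_1=Q,P_2=Q'])$. For $x\ne y$, define $\mathcal T_{xy}:\mathcal V_y\to\mathcal V_x$ by
$$(\mathcal T_{xy}z)_\omega=\sum_{\omega'\in\Omega_y}w(\omega')\,\mathcal T(P_\omega,P_{\omega'})z_{\omega'} .$$
Apply Lemma \ref{lem:sample}(b) to the entries of $J\Delta_\Pi$ with $|V|=1,2$, and to those of $\Delta_{P_x}$ with $V=\emptyset$. By \eqref{eq:pop}, with high probability we have, in operator norm,
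\begin{equation}\label{eq:blocks}
B_{xx}=I+o(1),\qquad B_{xy}=\mathcal A_x\mathcal A_y^*+\mathcal T_{xy}+o(1),\qquad\mathcal A_x^*\mathcal A_x=I+o(1).
\end{equation}

We next show that $\|\mathcal T_{xy}\|=o(1)$ with high probability; this is an instance of the approximation of integral operators by sampled kernels \cite{KG}. Expand $\E\Tr(\mathcal T_{xy}\mathcal T_{xy}^*)^p$ as a weighted sum over $2p$ indices. The terms whose indices lie in distinct classes contribute at most
$$\Tr\mathcal T^{2p}\le\|\mathcal T\|^{2p-2}\|\mathcal T\|_{\mathrm{HS}}^2=O(d^{C'-2p}),$$
with $C'$ independent of $p$. The other terms have total weight $O(1/k)$, and their expectations are polynomially bounded by \eqref{eq:J}. The sum tends to $0$ for a large fixed $p$.

The $g\times g$ all-ones matrix has eigenvalues $0$ and $g$, the former with multiplicity $g-1$. It now follows from \eqref{eq:blocks} that $B$ has exactly $(g-1)d^2$ eigenvalues that are $o(1)$, and that all its other eigenvalues are at least $1-o(1)$.

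Define $\tilde{\mathcal V}$, $\tilde B$ and $\tilde{\mathcal A}_x$ in the same way from $\tilde P_\omega$ and $\tilde\Pi$, keeping the weights $J(\bo)$ unchanged. Each $\tilde P_\omega$ is conjugate to $P_\omega$ by a unitary exponentially close to $I$, and this identifies $\tilde{\mathcal V}$ with $\mathcal V$. By part (1) and the bound $J\le e^{o(d)}$, the operators change by exponentially small amounts. Thus the same eigenvalue count holds for $\tilde B$, and each $\tilde{\mathcal A}_x$ is injective. The space
$$\mathcal N=\Big\{(\tilde{\mathcal A}_xZ_x)_{x\in[g]}\ :\ \sum_xZ_x=0\Big\}$$
has dimension $(g-1)d^2$ and lies in the kernel of $\tilde B$. Therefore $\ker\tilde B=\mathcal N$, and $\tilde B\ge1/2$ on $\mathcal N^\perp$.

\subsection{Solving the marginal equations}

Put $\epsilon=\max_\omega\|e_\omega\|$. The functional
$$\ell(z')=\sum_\omega w(\omega)\Tr(e_\omega z'_\omega)$$
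on $\tilde{\mathcal V}$ has norm at most $d^C\epsilon$. It vanishes on $\mathcal N$, because $\sum_{\omega\in\Omega_x}w(\omega)e_\omega$ does not depend on $x$. Hence there is $z\in\tilde{\mathcal V}$ with $\tilde B(z,\cdot)=\ell$ and $\|z\|_{\tilde{\mathcal V}}\le2d^C\epsilon$. Set
$$X(\bo)=J(\bo)\,\Delta_{\tilde\Pi(\bo)}\Big(\sum_xz_{\omega_x}\Big).$$
Then $\tilde B(z,z')=\sum_\omega w(\omega)\Tr(X_\omega z_\omega')$ and $X_\omega\in\mathcal Q(\tilde P_\omega)$. So $X_\omega=e_\omega$ for every $\omega$.

It remains to bound each $z_\omega$ separately. Let $\omega\in\Omega_x$. The operator $\tilde B_{xx}$ is block diagonal in $\omega$ and equals $I+o(1)$. Thus, in the equation $X_\omega=e_\omega$, the operator acting on $z_\omega$ has a polynomially bounded inverse. The remaining terms have norm at most
$$e^{o(d)}\sum_{y\ne x}\ \sum_{\omega'\in\Omega_y}w(\omega')\|z_{\omega'}\|\le e^{o(d)}\epsilon,$$
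by the Cauchy--Schwarz inequality. Hence $\|z_\omega\|\le e^{o(d)}\epsilon$ for all $\omega$, and the same bound holds for $\|X(\bo)\|$. This proves Lemma \ref{lem:correct}. \qed

\end{document}
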